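# Counting Orders of Magnitude: A Tardos Theorem for Path-Following Methods with Real Data, and Its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We introduce a complexity measure $\sigma(A)$ for a real matrix with $n$ columns. It counts the binary orders of magnitude that an entry of the simplex tableau can take, whereas $\log\bar\chi(A)$ measures their range. In the real number model, a conventional primal-dual path-following algorithm, alternated with a simple extrapolation step, solves every linear programming problem with matrix $A$ in $O(n^{2.5}\sigma(A)\log n)$ iterations. Conversely, from any $A$ we build a problem with $O(n^2)$ variables, using only $0$, $\pm1$ and the entries of $\pm A$ in its matrix, on which following the central path in a neighborhood of polynomial width takes $\Omega(\sigma(A)/\log n)$ line segments. For matrices with entries in a fixed symmetric set $R\supseteq\{0,1\}$ of real numbers, we conclude that path following takes polynomially many steps if and only if $R$ is finite. When any $k$ absolute values besides $0$ and $1$ are allowed, with $k$ fixed, the worst case lies between $n^{k+1}$ and $n^{k+3.5}$, up to logarithmic factors.

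**Keywords:** linear programming, interior-point methods, complexity measures, central path, subdeterminants

**AMS Subject Classification:** 90C05, 90C51, 90C60

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, where $1\le m<n$, and let $b\in\mathbb R^m$, $c\in\mathbb R^n$. We study the number of iterations that path-following methods need on

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge 0\}$$

when $A$ is restricted and $b,c$ are arbitrary. All logarithms are to base 2.

Tardos [19] showed that for integral $A$ the number of arithmetic operations can be bounded by a polynomial in the bit size of $A$ alone. Vavasis and Ye [20] extended this to real matrices, using a specialized interior-point algorithm and the measure $\log\bar\chi(A)$. Ho and Tunçel [9] sought a notion of size for real matrices under which *conventional* interior-point algorithms achieve such a bound. Their answer uses a Diophantine measure together with $\log(\Delta(A)/\delta(A))$, where $\Delta(A)$ and $\delta(A)$ are the largest and the smallest nonzero absolute subdeterminants. Dadush, Natura and Végh [6] later obtained a black-box scheme depending only on $\log\bar\chi(A)$. For interior-point algorithms, $\bar\chi(A)$ can be replaced by its infimum $\bar\chi^*(A)$ over column scalings [3, 11, 14].

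Each of these measures records a *range* of magnitudes, so one extreme coefficient can make it arbitrarily large. For instance, $\bar\chi^*\ge\sqrt\theta$ for the matrix $\begin{pmatrix}1&0&1&1\\0&1&1&\theta\end{pmatrix}$ with $\theta>1$. Thus they give no bound in terms of $n$ for a combinatorial model with one big-$M$ coefficient.

Some restriction on $A$ is necessary: Allamigeon, Benchimol, Gaubert and Joswig [1] found problems on which path following takes exponentially many steps. Allamigeon, Dadush, Loho, Natura and Végh [2] showed that, up to a polynomial factor, the best iteration count on a single instance is its *straight line complexity*, the least number of line segments needed to traverse a wide neighborhood of the central path. Polynomial bounds on this number are known in terms of $\log\bar\chi^*(A)$, for matrices with two nonzeros per column, and for problems whose basic solutions have a controlled range; see [4, 5].

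General linear programming was recently shown to be strongly polynomial [16], and the operation count has been reduced to $O(n^{50})$ [12]. Those algorithms do not follow the central path, and we claim no new case of polynomial-time solvability. Our question is the one behind [9]: *which property of the coefficients makes conventional path following efficient?*

We show that what matters is the *number* $\sigma(A)$ of orders of magnitude that occur in the tableaux of $A$, however far apart they lie. Algorithmic statements refer to the real number model.

1. **Upper bound** (Theorem 4.6). A conventional algorithm, alternated with an extrapolation step, solves $(P)$ and $(D)$ in $O(n^{2.5}\sigma(A)\log n)$ iterations. It needs no estimate of any measure of $A$. Since $\sigma(A)\le1+2\log\bar\chi^*(A)$, this includes the iteration bound of [3].

2. **Converse** (Theorem 5.2, Corollary 5.3). Suppose the entries of matrices with $n$ columns are restricted to a set $R_n$, where these sets are symmetric, increasing and contain $0,1$. Then the central paths can be followed with polynomially many segments, in a neighborhood of width $2^{\mathrm{poly}(n)}$, if and only if $\sigma$ is polynomially bounded on the class.

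3. **Real parameters** (Theorem 2.4, Proposition 2.5). Let the entries of $A$ be integer polynomials, of polynomial degree and coefficient bit size, in a fixed number of real parameters. Then $\sigma(A)$ is polynomially bounded, uniformly in the parameters. This remains true after adding any real matrix of fixed rank.

4. **A dichotomy** (Theorem 6.1). For a fixed symmetric coefficient set containing $0,1$, the worst-case number of steps is polynomial if the set is finite and exponential otherwise. Over all sets with $k$ further absolute values, the worst-case exponent lies between $k+1$ and $k+3.5$.

The lower bounds use the doubling mechanism of [1]. The new point there is that the orders of magnitude of *any* matrix can drive it. The upper bound rests on the fact that the central path is nearly straight away from certain critical values of the duality gap, a picture developed in [2, 14, 20]. A bound of the same kind on straight line complexity can also be reached through the circuit decompositions of [4]. We give a direct proof by the Cauchy-Binet formula, which also yields the extrapolation step.

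Section 2 defines and estimates $\sigma$. Section 3 locates the bends of the central path. Section 4 contains the algorithm and Section 5 the converse. Section 6 treats special classes of coefficients.

## 2 The Complexity Measure $\sigma$

We write $\mathcal N(A)$ for the null space, $\mathcal R(A^T)$ for the row space, and $\mathcal B(A)$ for the set of bases of $A$. The *tableau* of $B\in\mathcal B(A)$ is $T^B:=A_B^{-1}A$, with rows indexed by $B$. A *circuit* is a nonzero vector of minimal support in $\mathcal N(A)$. The vector of ones is $e$, and $xs$ denotes a componentwise product.

**Definition 2.1** For a finite set $S\subset\mathbb R$, let $\mathrm{sc}(S)$ be the least number of intervals $[a,2a]$, $a>0$, covering the absolute values of the nonzero members of $S$. For $i\ne j$ let

$$\mathcal T_{ij}(A):=\{|T^B_{ij}|: B\in\mathcal B(A),\ i\in B,\ j\notin B\}\setminus\{0\},$$

and define

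$$\sigma(A):=\max\Big\{1,\ \max_{i\ne j}\mathrm{sc}(\mathcal T_{ij}(A))\Big\}.$$

By Cramer's rule, $|T^B_{ij}|=|\det A_{B-i+j}|/|\det A_B|$. Also, $\mathcal T_{ij}(A)$ is the set of ratios $|g_i/g_j|$ over circuits $g$ with $g_ig_j\neq0$. Covering greedily from below shows that any finite $S$ contains a *chain* $y_1,\dots,y_t$ with

$$t=\mathrm{sc}(S),\qquad y_1\neq 0,\qquad |y_{l+1}|>2|y_l|. \tag{1}$$

**Proposition 2.2** *The measure $\sigma$ is invariant under nonsingular row operations and under multiplication of columns by nonzero numbers. Moreover, $\sigma(A)\le1+2\log\bar\chi^*(A)$.*

**Proof** These operations multiply each set $\mathcal T_{ij}(A)$ by a constant. We have $\bar\chi(A)=\max_B\|T^B\|_2$ (see [9, Proposition 2.3]), and $\mathcal T_{ji}(A)$ consists of the reciprocals of the members of $\mathcal T_{ij}(A)$. So $\mathcal T_{ij}(A)\subset[1/\bar\chi(A),\bar\chi(A)]$. Now take the infimum over column scalings. □

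Small integer combinations of a few real numbers can be arbitrarily close to zero. However, they cannot occupy many orders of magnitude. The following lemma is a form of one due to Goemans (see Radzik [17]). A related count of dissociated families of subdeterminants is used in [12, 16].

**Lemma 2.3** *Let $w\in\mathbb R^Q$, $H\ge1$ and $S\subseteq\{a^Tw: a\in\mathbb Z^Q,\ \|a\|_\infty\le H\}$. Then $\mathrm{sc}(S)\le2Q\log(4QH)$.*

**Proof** Take a chain (1), and assume $t\ge4Q$, since otherwise we are done. Its $2^t$ subset sums are distinct, and each has the form $a^Tw$ with $a\in\mathbb Z^Q$, $\|a\|_\infty\le tH$. Hence $2^t\le(3tH)^Q$. For $y:=t/Q\ge4$ this gives $y\le\log(3QH)+\log y\le\log(3QH)+y/2$. □

For the rest of this section, $F$ is an $m\times n$ matrix of integer polynomials in $k\ge0$ variables. Each entry has degree at most $d\ge1$, and the absolute values of its coefficients sum to at most $h\ge1$. Put $L:=m\log(2mh)$. Every subdeterminant of $F$ has degree at most $md$, and the absolute values of its coefficients sum to at most $m!\,h^m\le2^L$.

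**Theorem 2.4** *For every $\theta\in\mathbb R^k$ such that $A:=F(\theta)$ has rank $m$,*

$$\sigma(A)=O_k\big((md)^k\,L\,\log^{k+2}(2mdL)\big).$$

*The implied constant depends only on $k$.*

**Proof** Let $X:=\{\lfloor\log|\det A_B|\rfloor:B\in\mathcal B(A)\}$. Every nonzero tableau entry has absolute value in $[2^{a-1},2^{a+1}]$ for some $a\in X-X$. So $\sigma(A)\le2|X-X|$.

Let $jX$ denote the $j$-fold sumset, with $0X=\{0\}$, and let $J:=\lceil\log(2mdL)\rceil$. A product of $J$ subdeterminants is an integer combination of at most $(Jmd+1)^k$ monomials in $\theta$, with coefficients bounded by $2^{JL}$. By Lemma 2.3, the integer parts of the logarithms of the nonzero absolute products take $O_k(J^{k+1}(md)^kL)$ values. The integer part of a sum of $J$ numbers exceeds the sum of their integer parts by one of $0,\dots,J-1$. Therefore

$$|JX|=O_k\big(J^{k+2}(md)^kL\big),\qquad\text{and so}\qquad |JX|^{1/J}=O_k(1).$$

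The ratios $|(j+1)X|/|jX|$, $0\le j<J$, have product $|JX|$. Hence some $Y:=jX$ satisfies $|X+Y|\le|JX|^{1/J}|Y|$.

We now use Ruzsa's inequality $|Y|\,|X-X|\le|X+Y|^2$ (see [18]). To verify it, fix a representation $a-a'$ of each difference and note that $(y,a-a')\mapsto(a+y,a'+y)$ is injective. It gives

$$|X-X|\le|JX|^{1/J}|X+Y|\le|JX|^{1+1/J},$$

which proves the theorem. □

**Proposition 2.5** *Let $A:=F(\theta)+E$ have rank $m$, where the real matrix $E$ has $\nu$ nonsingular square submatrices, counting the empty one. With $Q:=\nu(md+1)^k$,*

$$\sigma(A)\le8Q^2\big(L+\log(4Q)\big)^2.$$

*We have $\nu\le(r+1)(mn)^r$ if $E$ has rank $r$, and $\nu\le2^r$ if $E$ has $r$ nonzero entries.*

**Proof** Each $\det A_B$ is a signed sum of products of a subdeterminant of $E$ and the complementary subdeterminant of $F(\theta)$. So it is an integer combination, with coefficients at most $2^L$, of the at most $Q$ products of a nonzero subdeterminant of $E$ and a monomial in $\theta$. Apply Lemma 2.3, and note that the quotients of nonzero members of a set $S$ are covered by $2\,\mathrm{sc}(S)^2$ intervals $[a,2a]$.

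The first bound on $\nu$ is clear. For the second, a nonsingular submatrix is determined by any of its transversals of nonzero entries. □

## 3 The Cauchy-Binet Formula and the Central Path

A pair $z=(x,s)$ is *feasible* if $Ax=b$, $s\in c+\mathcal R(A^T)$ and $x,s\ge0$. It is *interior* if, in addition, $x,s>0$. We write $\mu=\mu(z):=x^Ts/n$. In this section we assume that interior pairs exist.

Fix a basic optimal pair $(x^*,s^*)$. It is used only in the analysis. The *critical values* are the members of

$$\Gamma:=\{s_i^*x_j^*\tau:\ s_i^*x_j^*>0,\ \tau\in\mathcal T_{ij}(A)\}.$$

At most $m(n-m)$ index pairs contribute, so

$$\mathrm{sc}(\Gamma)\le m(n-m)\,\sigma(A). \tag{2}$$

Let $\omega(\mu):=\max_{\gamma\in\Gamma}\min\{\gamma/\mu,\ \mu/\gamma\}$. Maxima over empty sets are taken to be zero.

Given an interior pair $z$, let $D:=\mathrm{Diag}(\sqrt{x_l/s_l})$. To pass to *local coordinates* at $z$, we replace $A$ by $AD$, multiply primal vectors by $D^{-1}/\sqrt\mu$, and multiply dual slack vectors by $D/\sqrt\mu$. Then:

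- $x$ and $s$ both become $v:=\sqrt{xs/\mu}$, with $\|v\|^2=n$;
- $T^B_{ij}$ is multiplied by $D_{jj}/D_{ii}$;
- every critical value is divided by $\mu$.

In local coordinates, let $\Pi$ be the orthogonal projection onto $\mathcal N(A)$, and put $p:=\Pi v$, $q:=v-p$. The affine scaling direction is $(-p,-q)$.

**Lemma 3.1** *If $z$ is interior and $xs\ge\mu e/4$, then for all $i\neq j$,*

$$|p_iq_i|\le2n^4\omega(\mu),\qquad |\Pi_{ij}(p_iq_j+p_jq_i)|\le4n^4\omega(\mu).$$

**Proof** Write $\omega:=\omega(\mu)$ and work in local coordinates. Since $v-x^*\in\mathcal N(A)$ and $v-s^*\in\mathcal R(A^T)$, we have $p=\Pi s^*$, $q=(I-\Pi)x^*$ and $v^T(x^*+s^*)=n$. As $v\ge e/2$, it follows that $\|x^*\|_1\|s^*\|_1\le n^2$.

For $u\in\mathbb R^n$, let $\Omega:=\mathrm{Diag}(\exp u_l)$ and $G(u):=\Omega A^T(A\Omega A^T)^{-1}A$. Let $\pi_B(u)$ be the probability distribution on $\mathcal B(A)$ proportional to $\det(A_B)^2\prod_{l\in B}\exp u_l$. Let $x^B$ be the basic solution of $B$, feasible or not. Dikin's consequence of the Cauchy-Binet formula [7, 8] states that $G(u)x^*=\sum_B\pi_B(u)x^B$. Hence

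$$\Phi(u):=(s^*)^TG(u)x^*=\sum_B\pi_B(u)f_B,\qquad\text{where } f_B:=(s^*)^Tx^B.$$

We differentiate both expressions at $u=0$. For the first, we use $\partial_iG=(I-G)e_ie_i^TG$ and $G(0)=I-\Pi$. For the second, we use $\partial_i\pi_B=\pi_B\xi_i$, where $\xi_i:=\mathbf 1_{i\in B}-\Pr(i\in B)$. This gives

$$p_iq_i=\mathbb E[f_B\xi_i],\qquad \Pi_{ij}(p_iq_j+p_jq_i)=\mathbb E\big[f_B(\xi_i\xi_j-\mathbb E[\xi_i\xi_j])\big].$$

Since $|\xi_i|\le1$, it suffices to prove $\mathbb E|f_B|\le2n^4\omega$.

Let $\gamma_{ij}:=s_i^*x_j^*|T^B_{ij}|$ if $i\in B$ and $j\notin B$, and let $\gamma_{ij}:=0$ otherwise. The basic part of $x^B$ is $T^Bx^*$, so complementarity gives $|f_B|\le\sum_{i,j}\gamma_{ij}$. Each nonzero $\gamma_{ij}$ is a critical value in local coordinates. Thus $\min\{\gamma_{ij},1/\gamma_{ij}\}\le\omega$, and in all cases $\gamma_{ij}\le\omega(1+\gamma_{ij}^2)$.

By Cramer's rule, $\pi_B(T^B_{ij})^2=\pi_{B-i+j}$ whenever $i\in B$, $j\notin B$ and $T^B_{ij}\ne0$. Summing over $B$ gives $\mathbb E\gamma_{ij}^2\le(s_i^*x_j^*)^2$. Consequently

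$$\mathbb E|f_B|\le\omega\sum_{i,j}\big(1+(s_i^*x_j^*)^2\big)\le\omega(n^2+n^4).\qquad\square$$

Next we express this estimate in terms of a tableau. The *partition* of $z$ is

$$V:=\{l:p_l>q_l\},\qquad U:=\{l:p_l\le q_l\}.$$

Let $P_U,P_V$ be the corresponding coordinate projections. Given a basis $B$ with complement $N$, the *target* $z'=(x',s')$ is the unique solution of

$$Ax'=b,\quad x'_N=(P_Ux)_N,\qquad\quad s'\in c+\mathcal R(A^T),\quad s'_B=(P_Vs)_B.$$

It need not be nonnegative. We measure its deviation from $(P_Ux,P_Vs)$ by

$$\alpha:=\max\Big\{\max_{l\in U}\frac{|x'_l-x_l|}{x_l},\ \max_{l\in V}\frac{|s'_l-s_l|}{s_l}\Big\},\qquad \beta:=\max\Big\{\max_{l\in V}\frac{|x'_l|}{x_l},\ \max_{l\in U}\frac{|s'_l|}{s_l}\Big\}.$$

A matrix entry is a *cross entry* if one of its indices is in $U$ and the other in $V$. From now on,

$$\epsilon:=\frac1{100n},\qquad K:=10^6n^7.$$

**Lemma 3.2** *Let $z$ be interior with $xs\ge\mu e/4$, and let the entries of the local tableau of $B$ have absolute value at most $3$. If $[\mu/K,K\mu]$ contains no critical value, then $\alpha$, $\beta$ and the absolute values of all cross entries of the local tableau are less than $\epsilon/2$.*

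**Proof** Work in local coordinates, with $T:=T^B$ and $\eta:=n^4\omega(\mu)<10^{-6}n^{-3}$. We have $p_l\ge1/4$ on $V$ and $q_l\ge1/4$ on $U$. By Lemma 3.1, $|q_l|\le8\eta$ on $V$ and $|p_l|\le8\eta$ on $U$. That is,

$$r:=P_Vv-p=q-P_Uv\quad\text{satisfies}\quad\|r\|_\infty\le8\eta.$$

For $i\in V$, $j\in U$, we get $p_iq_j+p_jq_i\ge1/16-64\eta^2\ge1/32$. So the cross entries of $\Pi$ are at most $128\eta$ in absolute value.

The vector $x'-P_Uv$ vanishes on $N$. Its basic part is $T(x'-P_Uv)=TP_Vv=Tr$. The vector $y:=s'-P_Vv$ vanishes on $B$, and $y+r=(s'-v)+q\in\mathcal R(A^T)$. Hence $y=T^Tr_B-r$. Both $x'-P_Uv$ and $y$ therefore have $\infty$-norm at most $24n\eta$. Since $v\ge e/2$, we obtain $\alpha,\beta\le48n\eta<\epsilon/2$.

Finally, take $j\in N$ and the vector $g\in\mathcal N(A)$ with $g_N=(e_j)_N$, so that $g_i=-T_{ij}$ for $i\in B$. Let $P$ be the one of $P_U,P_V$ with $Pe_j=0$. The nonzero entries of $P\Pi-\Pi P$ are cross entries of $\Pi$, up to sign. So

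$$\|Pg-\Pi Pg\|_\infty=\|(P\Pi-\Pi P)g\|_\infty\le128\eta\cdot3n.$$

As $Pg$ vanishes on $N$, its basic part is $TPg=T(Pg-\Pi Pg)$. This has $\infty$-norm at most $1152n^2\eta<\epsilon/2$. Up to sign, it contains all cross entries in column $j$ of $T$. □

## 4 A Tardos Theorem for Path-Following Methods

### 4.1 Assumptions

We count exact arithmetic operations and comparisons on real numbers. We do not study the bit sizes of intermediate results.

The conventional algorithm enters only through the following requirement. Let $\mathcal C$ be a cone of positive vectors which contains $e$ and whose members satisfy $w_l\ge e^Tw/(2n)$ for all $l$. Let $\mathcal C^+$ consist of the vectors obtained from members of $\mathcal C$ by multiplying each entry by a number in $[(1-\epsilon)^2,(1+\epsilon)^2]$. A *halving procedure* takes an interior pair with $xs\in\mathcal C^+$ and returns an interior pair with $xs\in\mathcal C$ and at most half the value of $\mu$.

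Our standard example is the predictor-corrector algorithm of Mizuno, Todd and Ye [13]. Let $\mathcal N_2(a)$ be the set of interior pairs with $\|xs/\mu-e\|\le a$, and let $\mathcal C$ describe $\mathcal N_2(1/4)$. Passing to $\mathcal C^+$ changes each $x_ls_l/\mu$ by at most $6\epsilon$, so it leads to pairs in $\mathcal N_2(1/2)$. A corrector step moves within $\mathcal N_2(1/2)$ to $\mathcal N_2(1/4)$ and preserves $\mu$ [13].

A predictor step of length $\lambda<1$ produces the local products $(1-\lambda)v^2+\lambda^2pq$. Starting in $\mathcal N_2(1/4)$, it therefore multiplies $\mu$ by $1-\lambda$, and it stays in $\mathcal N_2(1/2)$ provided

$$\frac{\lambda^2}{1-\lambda}\|pq\|\le\frac14. \tag{3}$$

Since $\|pq\|\le n/2$, we may use $\lambda=1/(2\lceil\sqrt n\,\rceil)$. This gives a halving procedure with $O(\sqrt n)$ iterations of $O(n^3)$ operations each.

### 4.2 The Extrapolation Step

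Given an interior pair $z$, the *extrapolation step* is the following.

1. Find a basis $B$ whose local tableau has entries of absolute value at most $2$.
2. Compute the partition $(U,V)$, the target $z'$, and $\alpha,\beta$.
3. If $\max\{\alpha,\beta\}>\epsilon$, return $z$. Otherwise return $z(\beta/\epsilon)$, where $z(t):=z'+t(z-z')$.

It plays the role of the layered least squares steps in [2, 3, 20] and the trust region step in [11]. Reading the partition from the affine scaling direction is also done in [2, 11].

The basis is found as in Knuth [10]. Perform Gaussian elimination on $AD$, pivoting on a largest entry of each row in turn. By Hadamard's inequality, the resulting basis has absolute determinant at least $m^{-m/2}$ times the maximum. Then pivot on tableau entries larger than $2$ in absolute value while there are any. Each such pivot at least doubles the absolute determinant, so there are $O(m\log m)$ of them.

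The whole step takes $O(n^3\log n)$ operations. It needs no square roots, because the squares of the local entries and the numbers $p_l/v_l$ are rational functions of $A,x,s$.

Suppose $\alpha,\beta\le\epsilon$ and $\beta/\epsilon\le t\le1$. The definitions give

$$\begin{aligned}|x_l(t)-x_l|&\le\epsilon x_l,& |s_l(t)-ts_l|&\le\epsilon ts_l&&(l\in U),\\ |x_l(t)-tx_l|&\le\epsilon tx_l,& |s_l(t)-s_l|&\le\epsilon s_l&&(l\in V).\end{aligned}\tag{4}$$

If $\beta=0$, the step thus returns a strictly complementary optimal pair. Otherwise it returns an interior pair, whose products lie in $\mathcal C^+$ when $xs\in\mathcal C$.

Since $x-x'$ is orthogonal to $s-s'$, the function $\mu(z(t))$ is affine. It is increasing, because $\mu(z')\le\epsilon(1+\epsilon)\mu(z)$. In particular, the step never increases $\mu$.

**Proposition 4.1** *Let $z$ be interior with $xs\ge\mu e/2$, and suppose $[\mu/K,K\mu]$ contains no critical value. Then the extrapolation step returns either a strictly complementary optimal pair, or a pair $z^+$ with $\mu(z^+)\le K\gamma$ for some critical value $\gamma<\mu/K$.*

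**Proof** Let $\beta'$ be the largest absolute value of a local tableau entry with $i\in B\cap V$ and $j\in N\cap U$. By Lemma 3.2, $\alpha,\beta,\beta'<\epsilon/2$. We may assume $\beta>0$. Put

$$t_1:=\max\{\beta,\beta'\}/\epsilon\in(0,1),\qquad z_1:=z(t_1),\qquad \mu_1:=\mu(z_1).$$

Then $\mu(z^+)\le\mu_1\le\mu$. By (4), all products at $z_1$ are at least $\mu_1/4$. We will show that the conclusion of Lemma 3.2 fails at $z_1$.

First consider the local tableau of $B$. By (4), moving from $z$ to $z_1$ multiplies its $(i,j)$ entry by $1/t_1$ if $i\in V$, $j\in U$, by $t_1$ if $i\in U$, $j\in V$, and by $1$ otherwise. Each of these multipliers is correct up to a factor $(1+\epsilon)/(1-\epsilon)$. So all entries at $z_1$ have absolute value at most $3$.

Next we check that $z_1$ has the partition $(U,V)$. Let $v,p$ refer to local coordinates at $z_1$. By (4) and $\beta\le\epsilon t_1$, we have $|x'-P_Uv|\le2\epsilon v$ and $|s'-P_Vv|\le2\epsilon v$. Now $p=\Pi s'$ and $v-x'\in\mathcal N(A)$, so

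$$\|p-s'\|\le\|v-x'-s'\|\le4\epsilon\sqrt n.$$

Hence $\|p-P_Vv\|\le6\epsilon\sqrt n<1/4$. As $v\ge e/2$, the partition is unchanged. The target for $B$ is then also unchanged, since $x_{N\cap U}$ and $s_{B\cap V}$ are constant along $z(t)$.

If $\beta\ge\beta'$, the value of $\beta$ at $z_1$ is at least $\epsilon/(1+\epsilon)$. If $\beta'>\beta$, some cross entry at $z_1$ has absolute value at least $\epsilon(1-\epsilon)/(1+\epsilon)$. Both numbers exceed $\epsilon/2$. By Lemma 3.2 there is a critical value $\gamma\in[\mu_1/K,K\mu_1]$. Since $\gamma\le K\mu$, the hypothesis forces $\gamma<\mu/K$. Finally, $\mu(z^+)\le\mu_1\le K\gamma$. □

### 4.3 Following the Path

**Theorem 4.2** *Start from an interior pair with $xs\in\mathcal C^+$, and alternate a halving procedure with the extrapolation step. Then a strictly complementary optimal pair is reached in $O(m(n-m)\sigma(A)\log n)$ rounds.*

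**Proof** Let $\mu_1,\mu_2,\dots$ be the values of $\mu$ at which the extrapolation step is called. Then $\mu_{r+1}\le\mu_r/2$. Cover $\Gamma$ by $\mathrm{sc}(\Gamma)$ intervals $[a,2a]$, and enlarge each one to a *zone* $[a/K,2Ka]$. A zone contains at most $2+2\log K$ of the $\mu_r$.

If $\mu_r$ lies in no zone, Proposition 4.1 applies. Either the algorithm stops, or $\mu_{r+1}\le K\gamma$ for a critical value $\gamma<\mu_r$. In the latter case the right endpoint of a zone lies in $[\mu_{r+1},\mu_r)$. This happens at most once for each zone. The result now follows from (2). □

Without extrapolation, only a doubly logarithmic dependence on the accuracy remains. The next result is an analogue for $\sigma$ of a theorem of Monteiro and Tsuchiya [14].

**Proposition 4.3** *Start the Mizuno-Todd-Ye algorithm in $\mathcal N_2(1/4)$, with longest predictor steps in $\mathcal N_2(1/2)$. It reduces $\mu$ by any given factor $\Theta\ge4$ in*

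$$O\big(m(n-m)\,\sigma(A)\,(\sqrt n\log n+\log\log\Theta)\big)$$

*iterations.*

**Proof** Each zone takes $O(\sqrt n\log n)$ iterations. By (3) and Lemma 3.1, every iteration satisfies $\mu^+\le4\|pq\|\mu\le K\omega(\mu)\mu/2$. If $\Gamma$ is empty, one iteration suffices.

Otherwise, consider one of the at most $\mathrm{sc}(\Gamma)+1$ intervals that make up the complement of the zones. If $\omega(\mu)$ is attained at some $\gamma<\mu$, then $\mu^+\le K\gamma$ and the algorithm leaves the interval. If not, it is attained at the least critical value $\gamma$ above the interval. Then $y:=K\mu/(2\gamma)<1/2$ satisfies $y^+\le y^2$. So $j$ consecutive iterations of this kind reduce $\mu$ by a factor of at least $2^{2^j-1}$. □

### 4.4 Starting Points and the Main Result

We cannot compute a big-$M$ constant from $\bar\chi(A)$, which is not bounded in terms of $n$ and $\sigma(A)$. We use the extended problem of [20] in several stages, an approach due to [5].

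For $d,c\in\mathbb R^n$, let $LP(d,c)$ denote the pair $(P),(D)$ with $b=Ad$.

**Lemma 4.4** *Given $M_0\ge0$, one application of Theorem 4.2, to a matrix with $3n$ columns and measure at most $\sigma(A)$, produces a pair $(x,s)$ with the following property. If $LP(d,c)$ has an optimal pair with all entries at most $M_0$, then $(x,s)$ is optimal and strictly complementary for $LP(d,c)$.*

**Proof** Take $M>\max\{M_0,\ 300n\|c\|_\infty,\ 300n\|d\|_\infty\}$ and consider

$$\min\{c^T(x-w)+Me^Tw:\ A(x-w)=Ad,\ \ x+u=2Me,\ \ x,w,u\ge0\}.$$

Its dual slack vectors have the form $(s+t,\ Me-s,\ t)$ with $s\in c+\mathcal R(A^T)$. Choose $x=u=t=Me$, $w=Me-d$ and $s=c$. This pair is interior, and its products lie in the set $\mathcal C^+$ for dimension $3n$.

An optimal pair of $LP(d,c)$ with entries at most $M_0$ extends to an optimal pair with $w=t=0$, $u>0$ and $Me-s>0$. By complementary slackness, every optimal pair of the extended problem then has $w=t=0$. So a strictly complementary one yields the required $(x,s)$.

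It remains to bound the measure. The null space consists of the vectors $(x,w,-x)$ with $x-w\in\mathcal N(A)$. A circuit with $x_lw_l\ne0$ is a multiple of $(e_l,e_l,-e_l)$. For any other circuit, $g:=x-w$ is a circuit of $A$, and each nonzero entry with index $l$ equals $\pm g_l$. Thus every set of circuit ratios is contained in $\{1\}$ or in some $\mathcal T_{ij}(A)$. □

**Lemma 4.5** *Let $W\subseteq\mathbb R^n$ be a subspace, $d\in\mathbb R^n$ and $g\ge0$. Let $a,h\ge0$ satisfy $h\in W$, $a^Th=0$ and $a+h>0$. In $O(n^3)$ operations we can compute $M_0$ with the following property. For every $x\in d+W$ with $x\ge0$ and $a^Tx\le g$, there is $\tilde x\in d+W$ with $0\le\tilde x\le M_0e$ and $a^T\tilde x=a^Tx$.*

**Proof** Let $J$ be the support of $a$. Then $x_j\le g/a_j$ for $j\in J$. By Gaussian elimination, find a matrix $Z$ such that $Zy_J\in W$ and $(Zy_J)_J=y_J$ for all $y\in W$. The vector $\hat x:=d+Z(x-d)_J$ agrees with $x$ on $J$, and the bounds on $x_J$ give a computable $M_1\ge\|\hat x\|_\infty$.

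Let $\tilde x:=\hat x+\lambda h$, where $\lambda:=M_1\max_{l\notin J}(1/h_l)$. Then $\tilde x\ge0$ and $\tilde x_J=x_J$. Take $M_0:=M_1+\lambda\|h\|_\infty$. □

**Theorem 4.6** *For arbitrary real $b$ and $c$, we can decide whether each of $(P)$ and $(D)$ is feasible and, if both are, find a strictly complementary optimal pair. This takes $O(n^2\sigma(A)\log n)$ calls to any halving procedure and as many extrapolation steps, on problems with $3n$ variables. With the predictor-corrector procedure, it takes*

$$O(n^{2.5}\sigma(A)\log n)\ \text{iterations}\quad\text{and}\quad O(n^{5.5}\sigma(A)\log n)\ \text{operations}.$$

**Proof** Find $d$ with $Ad=b$. We apply Lemma 4.4 four times.

First solve $LP(0,0)$ with $M_0=0$. This gives strictly complementary nonnegative vectors $\xi\in\mathcal N(A)$ and $\zeta\in\mathcal R(A^T)$.

Next consider $LP(d,0)$. If $x$ is feasible in $(P)$, then $(x,0)$ is optimal for $LP(d,0)$ and $\zeta^Tx=\zeta^Td$. So Lemma 4.5, with $W=\mathcal N(A)$, $a=\zeta$, $h=\xi$ and $g=|\zeta^Td|$, supplies a valid $M_0$ whenever $(P)$ is feasible. If the resulting $x$ is not feasible in $(P)$, then $(P)$ is infeasible. Otherwise we have a strictly complementary pair $(x^0,\zeta')$, with $x^0$ feasible and $\zeta'\in\mathcal R(A^T)$.

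Symmetrically, $LP(0,c)$ either shows that $(D)$ is infeasible or gives a strictly complementary pair $(\xi',s^0)$, with $s^0$ feasible and $\xi'\in\mathcal N(A)$.

Finally, suppose both problems are feasible. Up to additive constants, $(P)$ minimizes $(s^0)^Tx$ and $(D)$ minimizes $(x^0)^Ts$. Apply Lemma 4.5 with $g=(x^0)^Ts^0$, using $(a,h)=(s^0,\xi')$ in the primal space and $(a,h)=(x^0,\zeta')$ in the dual space. The larger of the two bounds is a valid $M_0$ for $LP(d,c)$. □

## 5 The Converse

For $\Lambda\ge1$, a *$\Lambda$-path* is a polygonal path of feasible pairs along which

$$x_ls_l\ge x^Ts/\Lambda\qquad\text{for all } l.$$

The usual narrow and wide neighborhoods have width $\Lambda=O(n)$. With the predictor-corrector procedure, the algorithm of Theorem 4.2 traces a $4n$-path, by Section 4.1 and (4).

We say that a problem *needs $T$ segments at width $\Lambda$* if it has a central path, and from some point of that path every $\Lambda$-path to an optimal pair has at least $T$ segments. The next lemma is a variant of the construction in [1], arranged to accept general multipliers.

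**Lemma 5.1** *Let $\rho_l\ge\rho_{l+1}^2$ for $1\le l<r$, and let $\rho_r>4\Lambda$. Consider minimizing $u_0$ over nonnegative variables subject to $y_0=1$ and*

$$w_l\le u_{l-1},\quad w_l\le y_{l-1},\quad u_l=\rho_lw_l,\quad y_l=u_{l-1}+y_{l-1}\qquad(1\le l\le r).\tag{5}$$

*Write it in standard form with slack variables. Further variables are allowed if the equations force each one to be a positive constant or a positive multiple of some $w_l$. Then the problem needs $2^r$ segments at width $\Lambda$.*

**Proof** There is a positive feasible solution, and the optimal solution is unique, with value $0$. So the central path exists.

For $g>0$, let $\bar x(g)$ be the feasible solution with $u_0=g$ and $w_l=\min\{u_{l-1},y_{l-1}\}$ for all $l$. By induction, its entries $\bar u_l(g),\bar y_l(g)$ are the largest values of $u_l,y_l$ over feasible solutions with $u_0\le g$. Put $a_l:=\log\rho_l$, $a_0:=2a_1$, and $\phi_l(g):=\log(\bar y_l(g)/\bar u_l(g))$. Then

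$$\phi_0(g)=-\log g,\qquad \phi_l=\log\big(1+2^{|\phi_{l-1}|}\big)-a_l.$$

We claim that $\phi_l$ alternates in sign, with $|\phi_l|\ge a_l-1$, at $2^l+1$ successive points of $[\rho_1^{-2},\rho_1^2]$. For $l=0$ take the endpoints. At the points given for $l-1$, we have $\phi_l\ge a_{l-1}-1-a_l\ge a_l-1$. Between two consecutive such points, $\phi_{l-1}$ has a zero, where $\phi_l=1-a_l$. This proves the claim.

Let $(x,s)$ lie on a $\Lambda$-path, with $x^Ts=g>0$. Its objective value lies in $[0,g]$. Hence $u_r\le\bar u_r(g)$, $y_r\le\bar y_r(g)$, and

$$s^T\bar x(g)=s^Tx+c^T(\bar x(g)-x)\le2g.$$

It follows that $\bar x_j(g)\le2g/s_j\le2\Lambda x_j$ for all $j$. Thus $\log(y_r/u_r)$ differs from $\phi_r(g)$ by at most $\log(2\Lambda)<a_r-1$.

Start on the central path at $x^Ts=\rho_1^2$. Along any $\Lambda$-path to an optimal pair, $x^Ts$ first meets the $2^r+1$ points of the claim in decreasing order. At these times the linear function $y_r-u_r$ alternates in sign. It is monotone on each segment, so there are at least $2^r$ segments. □

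**Theorem 5.2** *For every $A$ and every $\Lambda\ge1$, there is a problem in standard form that needs*

$$\frac{\sigma(A)}{2\log(4\Lambda)}$$

*segments at width $\Lambda$. It has at most $2+(2n+3)\log\sigma(A)\le4n^2$ variables, and each entry of its matrix is $0$, $\pm1$, or an entry of $\pm A$.*

**Proof** Let $t:=\sigma(A)\le2^n$ and $\ell:=\lceil\log\log(4\Lambda)\rceil$. Then $\ell\geq 1$ and $\log(4\Lambda)\le2^\ell<2\log(4\Lambda)$. If $t\le2^\ell$, the bound is less than one, and (5) with $r=0$ suffices. Otherwise let $r\ge1$ be the largest integer with $2^{\ell+r-1}\le t-1$. Then $r\le\log t$ and $2^r\ge t/2^\ell$.

*The multipliers.* Choose $i,j$ and a chain $\tau_1<\dots<\tau_t$ in $\mathcal T_{ij}(A)$ as in (1). Call $\tau_{k'}/\tau_k$ the *ratio* of the index interval $[k,k']$. Start with $[1,1+2^{\ell+r-1}]$ and bisect $r-1$ times, always keeping a half with the smaller ratio. Let $\rho_1,\dots,\rho_r$ be the ratios of the successive intervals. The ratio of an interval is the product of the ratios of its halves, so $\rho_l\ge\rho_{l+1}^2$. The last interval has length $2^\ell$, so $\rho_r>2^{2^\ell}\ge4\Lambda$.

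*Realizing a multiplier.* Given $\tau\in\mathcal T_{ij}(A)$, take a circuit $g$ with $|g_i/g_j|=\tau$. Keep the columns of $A$ in the support of $g$, multiply each by the sign of its entry in $g$, and delete redundant rows. The resulting matrix $A_\tau$ has a one-dimensional null space. It is spanned by a positive vector whose entries $i$ and $j$ have ratio $\tau$.

For $\rho_l=\tau/\tau'$, introduce vectors of variables $\xi,\xi'$ with

$$A_\tau\xi=0,\qquad A_{\tau'}\xi'=0,\qquad\xi_i=\xi'_i,$$

and identify $w_l$ with $\xi_j$ and $u_l$ with $\xi'_j$. These equations impose exactly $u_l=\rho_lw_l$, and make every new variable a positive multiple of $w_l$. Each level of (5) now has at most $2n+3$ variables. Lemma 5.1 completes the proof. □

**Corollary 5.3** *Let $R_1\subseteq R_2\subseteq\cdots\subseteq\mathbb R$ satisfy $R_n=-R_n$ and $0,1\in R_n$. Consider the class of problems $(P)$ whose matrix has its entries in $R_n$, where $n$ is the number of variables and $b,c$ are arbitrary. The following are equivalent, with polynomials uniform over the class.*

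*(i) $\sigma(A)\le\mathrm{poly}(n)$.*

*(ii) From every point of a central path, the algorithm of Theorem 4.2 with the predictor-corrector procedure stops within $\mathrm{poly}(n)$ iterations.*

*(iii) For some $\Lambda=2^{\mathrm{poly}(n)}$, every point of a central path is joined to an optimal pair by a $\Lambda$-path with $\mathrm{poly}(n)$ segments.*

**Proof** Theorem 4.2 shows that (i) implies (ii). The algorithm traces a $4n$-path, so (ii) implies (iii).

Assume (iii), and let $A$ be a matrix of the class with $n$ columns. Apply Theorem 5.2 with the width that (iii) gives for $4n^2$ variables. Add variables fixed at $1$ until there are exactly $4n^2$. The resulting problem belongs to the class. Hence $\sigma(A)\le2\log(4\Lambda)\cdot\mathrm{poly}(4n^2)$, which proves (i). □

The converse concerns classes defined by their coefficients. It does not say that an individual matrix with large $\sigma$ is difficult. For example, the sparsity condition of [4] gives polynomial bounds whatever the entries are.

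## 6 Special Classes of Coefficients

### 6.1 Finite and Infinite Sets

**Theorem 6.1** *Fix an integer $k\ge0$.*

*(a) Suppose the entries of $A$ lie in $\{0,\pm1,\pm\theta_1,\dots,\pm\theta_k\}$. Then the algorithm of Theorem 4.6, with the predictor-corrector procedure, takes $O_k(n^{k+3.5}\log^{k+4}n)$ iterations, uniformly in $\theta\in\mathbb R^k$, $b$ and $c$.*

*(b) For all large $n$ and all $\Lambda\geq 1$, there are $\theta\in\mathbb R^k$, depending on $n$, and a problem as in (a) with $n$ variables that needs $\Omega_k\big((n/\log n)^{k+1}/\log(4\Lambda)\big)$ segments at width $\Lambda$.*

*(c) Let $R\subseteq\mathbb R$ be infinite, with $R=-R$ and $0,1\in R$. For all $n\ge8$ and all $\Lambda\geq 1$, some problem with $n$ variables and matrix entries in $R$ needs $2^{\lfloor(n-2)/6\rfloor}$ segments at width $\Lambda$.*

**Proof** (a) Theorem 2.4 with $d=h=1$ gives $\sigma(A)=O_k(n^{k+1}\log^{k+3}n)$. Apply Theorem 4.6.

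(b) Take an integer $q\ge2$ and put $\theta_i:=2^{q^i}$. Let $\ell$ be least with $2^\ell>\log(4\Lambda)$, and let $r$ be largest with $2^{\ell+r-1}<q^{k+1}$. Then

$$2^r\ge\frac{q^{k+1}}{2\log(4\Lambda)},\qquad r\le(k+1)\log q.$$

If $r<1$, the lower bound $2^r$ is trivial. Otherwise put $\rho_l:=2^{a_l}$ with $a_l:=2^{\ell+r-l}$. These multipliers satisfy the hypothesis of Lemma 5.1.

Writing $a_l$ in base $q$ expresses $\rho_l$ as a product of at most $(k+1)q$ factors from $\{2,\theta_1,\dots,\theta_k\}$. Multiplying a variable $u$ by $\theta_i$ takes one new variable. Doubling it takes two, through $u'=u$ and $u''=u+u'$. So (5) is realized with $O_k(q\log q)$ variables. Choose a suitable $q=\Theta_k(n/\log n)$ and add variables fixed at $1$ to reach $n$.

(c) The relation $u=\rho w$ can be imposed for arbitrarily large $\rho$ with at most one extra variable. This is clear if $R$ is unbounded. Otherwise $R$ contains numbers $0<\tau'<\tau$ with arbitrarily small difference. The equations $u'=\tau'u$ and $w=\tau u-u'$ then give $\rho=1/(\tau-\tau')$.

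Choose $\rho_r,\rho_{r-1},\dots,\rho_1$ in turn so that Lemma 5.1 applies. The problem has at most $6r+2$ variables. Take $r=\lfloor(n-2)/6\rfloor$ and pad as before. □

### 6.2 Further Examples

In each case below, Theorem 4.6 gives a polynomial iteration bound. The algorithm does not need to be told the structure of $A$.

- **Repeated real blocks.** Suppose $A$ is assembled from a $0,\pm1$ matrix and any number of non-overlapping copies of a fixed number of real blocks of fixed size. Theorem 6.1(a) applies. This covers time-invariant linear control problems of fixed dimension and arbitrary horizon.

- **Arbitrary real side constraints.** Append a fixed number of real rows and columns to an integer matrix of polynomial bit size, as in the setting of Norton, Plotkin and Tardos [15]. Proposition 2.5 applies, with $E$ of fixed rank. It also applies when $O(\log n)$ individual entries are arbitrary real numbers.

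- **Markov decision processes.** The columns have the form $e_i-\gamma P_a$, where $P_a$ is a vector of transition probabilities and $0\le\gamma<1$. Suppose the probabilities are rational with common denominator $h$. Theorem 2.4 with $k=1$, applied to $hA$, gives $\mathrm{poly}(n,\log h)$ iterations, independently of $\gamma$ and of the rewards. For unrestricted Markov decision processes, the straight line complexity can be exponential [21].

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.* 2 (2018) 140–178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, Interior point methods are not worse than simplex. *SIAM J. Comput.* (2025); arXiv:2206.08810.

[3] D. Dadush, S. Huiberts, B. Natura and L. A. Végh, A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. *Mathematical Programming* 204 (2024) 135–206.

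[4] D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. Végh, A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. *Proc. 56th ACM STOC*, 2024.

[5] D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. Végh, Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time. arXiv:2610.26073, 2026.

[6] D. Dadush, B. Natura and L. A. Végh, Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers. *Proc. 61st IEEE FOCS*, 2020.

[7] I. I. Dikin, On the speed of an iterative process. *Upravlyaemye Sistemy* 12 (1974) 54–60.

[8] A. Forsgren, On linear least-squares problems with diagonally dominant weight matrices. *SIAM J. Matrix Anal. Appl.* 17 (1996) 763–788.

[9] J. C. K. Ho and L. Tunçel, Reconciliation of various complexity and condition measures for linear programming problems and a generalization of Tardos' theorem. Report CORR 2000-33, University of Waterloo, 2000 (revised 2001).

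[10] D. E. Knuth, Semi-optimal bases for linear dependencies. *Linear and Multilinear Algebra* 17 (1985) 1–4.

[11] G. Lan, R. D. C. Monteiro and T. Tsuchiya, A polynomial predictor-corrector trust-region algorithm for linear programming. *SIAM J. Optim.* 19 (2009) 1918–1946.

[12] Y. Li, J. Tang and C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

[13] S. Mizuno, M. J. Todd and Y. Ye, On adaptive-step primal-dual interior-point algorithms for linear programming. *Mathematics of Operations Research* 18 (1993) 964–981.

[14] R. D. C. Monteiro and T. Tsuchiya, A new iteration-complexity bound for the MTY predictor-corrector algorithm. *SIAM J. Optim.* 15 (2005) 319–347.

[15] C. H. Norton, S. A. Plotkin and É. Tardos, Using separation algorithms in fixed dimension. *J. Algorithms* 13 (1992) 79–98.

[16] OpenAI, Strongly polynomial linear programming. Preprint, 2026; as described in [12].

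[17] T. Radzik, Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, Vol. 1, Kluwer, 1998, 429–478.

[18] T. Tao and V. H. Vu, *Additive Combinatorics*. Cambridge University Press, 2006.

[19] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research* 34 (1986) 250–256.

[20] S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming* 74 (1996) 79–120.

[21] Markov decision processes have exponential straight line complexity. arXiv:2612.34243, 2026.
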